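\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\MM}{\mathfrak M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Separating Fresh Samples from Sample Reuse:\\
The Minimax Value of Local Epochs under Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex losses with a common minimizer, optimized by $m$ workers
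that communicate $N$ times and make $K$ gradient queries each between
communications. For $H$-smooth losses with an $L$-smooth mean, Novoselov,
Dorn, Dvinskikh and Gasnikov placed the minimax risk with fresh samples, up
to logarithms, between
\[
 \mathsf r_1=R^2\min\Bigl\{L,\frac H{KN},\frac L{N^2}+\frac H{mKN}\Bigr\}
 \quad\text{and}\quad
 \mathsf r_2=R^2\min\Bigl\{L,\frac{\min\{L,H/K\}}{N^2}+\frac H{mKN}\Bigr\}.
\]
They showed that reusing samples gives $\mathsf r_2$ and asked whether reuse
is strictly stronger than fresh access. We prove polynomial separations in
three settings. If the law of the samples may change between rounds while
the objective stays fixed, then $\mathsf r_1$ is the minimax rate for fresh
samples up to a constant, whereas two evaluations per sample give
$\mathsf r_2$. For i.i.d.\ losses with weak growth constant $W<H$, there is a
strict hierarchy in the number $E$ of evaluations per sample: when $L=W$,
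$H=NW$ and $m,K\ge N$, the minimax risk is $WR^2/(EKN)$ up to logarithms for
all $1\le E\le\sqrt N$. For i.i.d.\ losses with H\"older continuous gradients,
a separation holds for every exponent in $(0,1)$. The lower bounds cover all
randomized algorithms. The case of i.i.d.\ fresh samples with $W=H$ remains
open.
\end{abstract}

\section{Introduction}

A federated client with a fixed budget of gradient evaluations can spend it
on one pass over many examples or on several epochs over fewer examples. The
number of local epochs has been a parameter of federated averaging from the
start \cite{mcmahan}. On one machine it has no effect on the minimax rate
for smooth convex losses, since one-pass methods are already optimal, also
under interpolation \cite{even}. We ask whether it has an effect when
communication is scarce.

The question comes from Novoselov, Dorn, Dvinskikh and Gasnikov \cite{source},
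who studied intermittent communication \cite{graph,minmax} for interpolating
problems. Up to logarithms, they proved that $\mathsf r_1$ is the minimax rate
for an unbiased oracle with weak growth, and that $\mathsf r_2$ is the minimax
rate for smooth convex losses that can be evaluated repeatedly. For losses
that are evaluated once, they obtained the upper bound $\mathsf r_1$ and the
lower bound $\mathsf r_2$. These differ by a factor of up to $\min\{K,N\}$.
Whether the two kinds of access differ is the first open problem of
\cite{source}. It is the interpolation form of a question of Woodworth,
Bullins, Shamir and Srebro \cite[Section~5.2]{minmax}.

The model of \cite{source} makes three choices: samples have the same law in
all rounds, one constant bounds both the smoothness and the growth of the
noise, and gradients are Lipschitz. We show that changing any one of these
choices produces a polynomial separation. We do not decide the case in which
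all three are kept.

\subsection{Contributions}

\begin{itemize}
\item \emph{Round-dependent samples} (Section~\ref{sec:rd}). We keep all
assumptions of \cite{source} on the losses and the objective, but let the
sample law depend on the round. The gap then closes at its upper end. With
fresh samples, nothing improves on serial SGD and minibatch accelerated SGD
by more than a constant. A second evaluation of each sample suffices for
$\mathsf r_2$.

\item \emph{Identically distributed samples} (Section~\ref{sec:iid}). We
distinguish the growth constant $W$ from the smoothness $H$. With $E$
evaluations per sample, the smoothness that governs communication is at
least $\min\{L,NW/K,H/(EK)\}$. This is tight for fresh samples when
$H\ge NW$. It is tight up to logarithms for
$2\le E\le\min\{K,2\sqrt{H/W}\}$ when $m\ge N$.

\item \emph{H\"older-smooth losses} (Section~\ref{sec:holder}). For i.i.d.\
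losses with $\nu$-H\"older gradients, a class described by a single
constant, the risk decreases as $E^{-\nu}$ over a polynomial range of $E$.
\end{itemize}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.9}
\caption{Minimax risk with $E$ evaluations per sample, without constants and
logarithms. Each entry is a lower bound for all $m,K,N$. The last column gives
the range of the matching upper bound, with $E\le K$.}
\begin{tabular}{@{}lcl@{}}
\toprule
Samples & Rate & Attained\\
\midrule
Round-dependent, $E=1$ & $\mathsf r_1$ & always\\
Round-dependent, $E\ge2$ & $\mathsf r_2$ & always\\
\midrule
I.i.d., growth $W$
& $R^2\min\bigl\{L,\frac{\min\{L,\,NW/K,\,H/(EK)\}}{N^2}+\frac W{mKN}\bigr\}$
& $H\ge E\min\{NW,KL\}$, or\\[-9pt]
& & $m\ge N$, $2\le E\le2\sqrt{H/W}$\\
I.i.d., $\nu$-H\"older
& $HR^{1+\nu}E^{-\nu}K^{-\frac{1+\nu}2}N^{-\frac{1+3\nu}2}$
& $m\ge N$, $2\le E\le2N^{\frac{1-\nu}{1+3\nu}}$\\
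\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Intermittent communication.}
The closest results are those of \cite{source,minmax}. Their lower bounds
for abstract oracles reveal a hidden direction with small probability. The
replies in those constructions are not gradients of convex losses. The
constructions with convex losses in \cite{source} stop at $\mathsf r_2$, which
reuse attains, so they cannot separate the models. The weak growth condition
is due to \cite{vaswani}. In nonconvex optimization, the number of queries per
sample appears as a parameter of the oracle in \cite{arjevani}.

\paragraph{Lower bounds.}
We start from Nemirovski's maximum of shifted linear functions
\cite{nemirovski}, smoothed locally as in \cite{guzman}. Shielding the later
pieces by a convex penalty is the idea behind the wall function of Bubeck et
al.\ \cite{wall}. Peng, Tang and Jia \cite{peng} hide directions as weak biases
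in dense noise to obtain lower bounds for nonconvex finite sums. Our
construction gives each piece its own hidden subspace, which carries both the
noise and the penalty. This is what makes weak hiding compatible with convex
interpolating losses.

\paragraph{Variance reduction.}
Our algorithm combines known parts. It is an accelerated form of SVRG
\cite{svrg} in the style of \cite{katyusha,mig}, with a sampled anchor gradient
\cite{frostig} and an inner loop on one machine \cite{dsvrg}; see \cite{mixvr}
for recent work on local variance reduction. Moreau envelopes were used for
this problem in \cite{source}, at the level of batches. We smooth single
losses, and treat the error as an inexact oracle \cite{dgn,universal}.

\section{Setting}

We fix $R>0$, constants $0<L\le W\le H$, and positive integers $m,K,N,E$. The
initial point is the origin of $\R^d$, and $J=\log(eKN)$. The letters $c,C$
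denote positive universal constants that may change between lines.

\paragraph{Intermittent communication.}
\begin{definition}[Algorithms with $E$ epochs]
There are $m$ workers and $N$ rounds. In a round, a worker makes up to $K$
queries, one after another. A query names a point $x$ and a sample $\xi$, and
the reply is $\nabla f_\xi(x)$. The sample is either new, and then independent
of the past, or one that this worker drew earlier. No sample appears in more
than $E$ queries. A query may depend measurably on an independent seed, on
everything that any worker saw in earlier rounds, and on this worker's replies
in the current round. The output $\widehat x$ may depend on the seed and on all
replies.
\end{definition}
The case $E=1$ is fresh access. Queries may have any norm and need not lie in
the span of earlier replies.

\paragraph{Oracle assumptions.}
In all three assumptions the losses $f_\xi\ge0$ are convex and differentiable,
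their values and gradients are jointly measurable, and they all vanish at one
point $x^*$ with $\|x^*\|\le R$. A function is $H$-smooth if its gradient is
$H$-Lipschitz.

\begin{assumption}[Round-dependent samples]\label{as:rd}
New samples in round $t$ have law $\mathcal D_t$. The losses are $H$-smooth.
The objective $F=\Ex_{\mathcal D_t}f_\xi$ is the same for all $t$ and is
$L$-smooth.
\end{assumption}

\begin{assumption}[I.i.d.\ samples]\label{as:iid}
New samples have a single law. The losses are $H$-smooth, $F=\Ex f_\xi$ is
$L$-smooth, and $\Ex\|\nabla f_\xi(x)\|^2\le2WF(x)$ for all $x$.
\end{assumption}

\begin{assumption}[I.i.d.\ H\"older-smooth samples]\label{as:hol}
New samples have a single law, $F=\Ex f_\xi$, and
$\|\nabla f_\xi(x)-\nabla f_\xi(y)\|\le H\|x-y\|^\nu$ for a given
$\nu\in(0,1)$.
\end{assumption}

A nonnegative $H$-smooth function satisfies $\|\nabla f\|^2\le2Hf$. Hence
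Assumption~\ref{as:iid} with $W=H$ is the class of \cite{source}, and a smaller
$W$ selects a subclass of it.

\paragraph{Minimax risk.}
We write $\MM_d^{\rm rd}(E)$, $\MM_d^{\rm iid}(E)$ and $\MM_d^{\nu}(E)$ for the
infimum over algorithms with $E$ epochs of the worst value of
$\Ex F(\widehat x)$ under the three assumptions. We use the following results.

\begin{proposition}[Novoselov et al.\ {\cite[Theorem 3.2, Lemma A.4, Theorem 5.1]{source}}]
\label{prop:known}\leavevmode
\begin{enumerate}
\item For a convex $L$-smooth objective with minimum zero, attained within
distance $R$, and an unbiased oracle with second moment at most $2WF(x)$, some
fresh algorithm has risk at most
$288R^2\min\{L,\frac W{KN},\frac L{N^2}+\frac W{mKN}\}$.
\item For i.i.d.\ $W$-smooth losses with an $L$-smooth mean, the minimax risk
is at least $\frac{R^2}8\min\{L,\frac W{mKN}\}$, even with unlimited reuse.
\item For i.i.d.\ $H$-smooth losses with an $L$-smooth mean and large $d$, the
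minimax risk is at least $10^{-6}\mathsf r_2/\log^2(em)$, even with unlimited
reuse.
\end{enumerate}
\end{proposition}

The proof of Part~1 in \cite[Appendix B]{source} uses only the two moment
conditions, given the past, and the fact that replies at a common point within
one round are i.i.d. It therefore applies under Assumption~\ref{as:rd} with
$W=H$.

\section{Round-dependent samples: the gap is a separation}\label{sec:rd}

Under Assumption~\ref{as:rd} every worker sees the same objective at all
times, and all samples are independent. Only the law of the noise may change,
on a schedule fixed in advance.

\begin{theorem}[Minimax rates with round-dependent samples]\label{thm:rd}
There is $d_0=d_0(m,K,N)$ such that, for $d\ge d_0$,
\[
 c\,\mathsf r_1\le\MM_d^{\rm rd}(1)\le C\,\mathsf r_1 .
\]
For every $E\ge2$ and all sufficiently large $d$,
\[
 \frac{c\,\mathsf r_2}{\log^2(em)}\le\MM_d^{\rm rd}(E)\le C\,\mathsf r_2 .
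\]
Both upper bounds hold in every dimension.
\end{theorem}

For $L=H$ and $m\ge N$, the ratio $\mathsf r_1/\mathsf r_2$ has order
$\min\{K,N\}$. The main assertion is the lower bound for $E=1$, proved in
Appendix~\ref{app:rd}. The rate $\mathsf r_2$ is attained by
Algorithm~\ref{alg}, and Appendix~\ref{app:main} assembles the proof.

\paragraph{The lower bound.}
Take orthogonal hidden subspaces $V_j$ with projections $P_j$, and hidden unit
vectors $u_j\in V_j$. The objective is built from
\begin{equation}\label{eq:idea}
 \max_j\Bigl\{G\Bigl(\tfrac12\|P_jx\|-\ip{u_j}x\Bigr)-3j\gamma\Bigr\}.
\end{equation}
Without the norm term, a weak estimate of $u_j$ would lower piece $j$ enough to
expose the next piece. With it, the estimate must have correlation at least
$1/2$. In round $t$ we add Gaussian noise of norm about $\sigma=10G\sqrt K$
inside $V_t$. A single worker then cannot reach this correlation, so a round
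passes at most one piece.

Interpolation requires the noise to vanish at $x^*$. It has to be turned off
only once along the whole chain. At error level $\eps$ this costs smoothness
of order $\sigma^2/\eps$. Since $\eps\asymp GR/\sqrt N$, the condition
$\sigma^2/\eps\lesssim H$ allows $\eps\asymp HR^2/(KN)$.

\section{Identically distributed samples: a hierarchy of epochs}\label{sec:iid}

Put
\[
 \tau_E=\min\Bigl\{L,\frac{NW}K,\frac H{EK}\Bigr\},\qquad
 \mathsf r(E)=R^2\min\Bigl\{L,\frac{\tau_E}{N^2}+\frac W{mKN}\Bigr\}.
\]

\begin{theorem}[Minimax bounds with $E$ epochs]\label{thm:iid}
For every $d\ge d_0(m,K,N,E)$,
\[
 \MM_d^{\rm iid}(E)\ge c\,\mathsf r(E).
\]
In every dimension, the following upper bounds hold.
\begin{enumerate}
\item If $H\ge E\min\{NW,KL\}$, then $\MM_d^{\rm iid}(E)\le C\,\mathsf r(E)$.
\item If $m\ge N$ and $2\le E\le\min\{K,2\sqrt{H/W}\}$, then
$\MM_d^{\rm iid}(E)\le CJ^2\,\mathsf r(E)$.
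\end{enumerate}
\end{theorem}

Thus, once $H\ge NW$, fresh gradients of i.i.d.\ convex interpolating losses
are no more useful than an arbitrary oracle with growth constant $W$. Reused
gradients of the same losses can be polynomially more useful.

\begin{corollary}\label{cor:iid}
Let $L=W$, $H=NW$ and $m,K\ge N$. For every $1\le E\le\sqrt N$ and large $d$,
\[
 c\,\frac{WR^2}{EKN}\le\MM_d^{\rm iid}(E)\le CJ^2\,\frac{WR^2}{EKN}.
\]
\end{corollary}

In this range the risk falls in proportion to the number of epochs, although
the number of queries is unchanged and fewer samples are drawn.

\paragraph{The lower bound.}
We now attach the noise in $V_j$ to piece $j$ of \eqref{eq:idea}, so the law no
longer depends on the round. The noise must switch whenever the active piece
changes, which multiplies the smoothness by $N$ but leaves the growth constant
alone. To resist $E$ evaluations, each sample carries $E$ noise vectors per
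piece, arranged so that an evaluation uncovers at most one of them. This costs
a further factor $E$ (Appendix~\ref{app:iid}).

\paragraph{The upper bound.}
With $E$ queries, a worker can approximate two gradients of a Moreau envelope
of one loss whose smoothness is about $H/E^2$. There is time for $K/E$ such
losses in a round, and variance reduction divides the smoothness by this
number. The result is $H/(EK)$. The mean envelope stays within a factor two of
$F$ as long as its smoothness parameter is at least $2W$
(Appendix~\ref{app:upper}).

\section{H\"older-smooth losses: a separation for every exponent}
\label{sec:holder}

The separation does not depend on having two constants. Define
\begin{equation}\label{eq:epsnu}
 \mathsf e_\nu(E)=\frac{HR^{1+\nu}}{E^\nu K^{(1+\nu)/2}N^{(1+3\nu)/2}} .
\end{equation}

\begin{theorem}[Minimax bounds for H\"older-smooth losses]\label{thm:hol}
For every $d\ge d_0(m,K,N,E)$,
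\[
 \MM_d^\nu(E)\ge c\,\mathsf e_\nu(E).
\]
If $m\ge N$ and $2\le E\le\min\{K,2N^{(1-\nu)/(1+3\nu)}\}$, then in every
dimension
\[
 \MM_d^\nu(E)\le CJ^2\,\mathsf e_\nu(E).
\]
\end{theorem}

For $m,K\ge N\ge2$, take $E=\lceil N^{(1-\nu)/(1+3\nu)}\rceil$. The fresh
minimax risk then exceeds the risk with $E$ epochs by a factor of at least
$cN^{\nu(1-\nu)/(1+3\nu)}/J^2$. The hard instance and the algorithm are those of
Section~\ref{sec:iid}.

\section{Discussion and future work}

In all three settings, repeated evaluation of a sample saves communication in
a way that additional fresh samples cannot. Two questions remain.

\paragraph{The remaining case.}
For i.i.d.\ samples with $W=H$ and $E=1$, Theorem~\ref{thm:iid} gives only the
lower bound $\mathsf r_2$. The gap of \cite{source} in its literal form is
therefore still open. Theorem~\ref{thm:rd} restricts how it can be closed.
Convexity, smoothness, interpolation, independence and unbiasedness together
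do not allow any improvement on $\mathsf r_1$. A better guarantee must use that
the noise has the same law in different rounds.

\paragraph{Few workers and many epochs.}
The upper bounds that improve with $E$ assume $m\ge N$ and stop at a threshold
on $E$. We have not determined the risk outside these ranges.

\appendix
\section{Lower bounds}

\paragraph{Conventions.}
We draw the instance at random, independently of the seed and of the Gaussian
variables that generate the samples. A bound on the average risk then holds for
some fixed instance. The variables $U,U_j,U_{j,i}$ are independent, with a fixed
$C^\infty$ density that is supported in $[0,1]$ and bounded by $2$. They serve
only for smoothing, and $\Ex_U$ integrates them out.

\subsection{Tools}

\begin{lemma}[Smoothed maximum]\label{lem:max}
Let $\gamma>0$ and $y_0\in[-\infty,\infty)$. The function
\[
 \mathsf m(y_1,\dots,y_n)=\Ex_U\max\{y_0,y_1+\gamma U_1,\dots,y_n+\gamma U_n\}
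\]
is convex and $C^\infty$. Its derivative $\partial_j\mathsf m$ is the
probability that entry $j$ is the largest, and
$\nabla^2\mathsf m\preceq(4/\gamma)I$.
\end{lemma}

\begin{proof}
The function is a mollification of a convex Lipschitz function, and ties have
probability zero. This gives the first assertions. The probability
$\partial_j\mathsf m$ is nonincreasing in $y_i$ for $i\ne j$, and nondecreasing
under a common increase of $y_1,\dots,y_n$. So the Hessian has nonpositive
off-diagonal entries and nonnegative row sums. Conditioning on $(U_i)_{i\ne j}$
shows that its diagonal entries are at most $2/\gamma$. Gershgorin's theorem
gives the bound.
\end{proof}

\begin{lemma}[Weak observations]\label{lem:weak}
Let $\omega$ be uniform on the unit sphere of $\R^D$, $D>K$. A procedure chooses
$x_1,\dots,x_K\in\R^D$ sequentially. After choosing $x_k$ it observes
$\ip\omega{x_k}$ and $Y_k=b_k+\zeta_k$. Here $\zeta_k\sim\mathcal N(0,I/D)$ is
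independent of $\omega$ and the past, and $b_k$ is a function of $\omega$ and
$Y_1,\dots,Y_{k-1}$ with $K\|b_k\|^2\le1/10$. Then
\[
 \Pb\bigl(\ip\omega{x_k}>\tfrac12\|x_k\|\text{ for some }k\bigr)
 \le5^{K/4}e^{-D/200}.
\]
\end{lemma}

\begin{proof}
Call the event $A$, and let $\Pb_0$ be the law obtained by setting all $b_k$ to
zero. Under $\Pb_0$ the $Y_k$ are independent of $\omega$, so we fix them. Choose
orthonormal $e_1,\dots,e_K$ sequentially with
$x_k\in\operatorname{span}(e_1,\dots,e_k)$. Each $e_k$ is determined by the
numbers $\ip\omega{e_i}$, $i<k$. Given these numbers, the rest of $\omega$ is
uniform on a sphere orthogonal to $e_1,\dots,e_{k-1}$. Hence
$\sum_k\ip\omega{e_k}^2$ has the law of $X/(X+X')$ for independent
$X\sim\chi^2_K$ and $X'\sim\chi^2_{D-K}$. On $A$ this sum exceeds $1/4$, so
\[
 \Pb_0(A)\le\Ex e^{(3X-X')/8}=5^{K/2}(4/5)^{D/2}.
\]
The density of $\Pb$ with respect to $\Pb_0$ is
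$\mathcal L=\prod_k\exp(D\ip{b_k}{Y_k}-D\|b_k\|^2/2)$. Integrating out
$Y_K,\dots,Y_1$ in turn gives $\Ex_0\mathcal L^2\le e^{D/10}$. The claim follows
from $\Pb(A)^2\le\Pb_0(A)\,\Ex_0\mathcal L^2$ and $\frac12\log\frac54>0.11$.
\end{proof}

\subsection{The chain}

The scale $\eps>0$ will be chosen later. Set
\begin{gather*}
 q=N+1,\quad r=\frac R{16},\quad a=\frac r{\sqrt q},\quad G=\frac\eps a,\quad
 \sigma=10G\sqrt K,\\
 \gamma=\frac\eps{32q},\quad\beta=\frac\gamma{4E},\quad\rho=\frac\gamma G .
\end{gather*}
Up to universal constants,
\begin{equation}\label{eq:scales}
 \frac{G^2}\gamma\asymp\frac{N^2\eps}{R^2},\qquad
 \frac{\sigma^2}\eps\asymp\frac{KN\eps}{R^2},\qquad
 \frac{\sigma^2}\beta\asymp\frac{EKN^2\eps}{R^2}.
\end{equation}

Let $d>qD$, and let $O_1,\dots,O_q\in\R^{d\times D}$ be consecutive column blocks
of a Haar orthogonal matrix. Let $\omega_1,\dots,\omega_q$ be independent uniform
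unit vectors in $\R^D$. We call these objects the \emph{frame}. Let $V_j$ be the
range of $O_j$, let $P_j=O_jO_j^\top$, and let $u_j=O_j\omega_j$. Define
\begin{align*}
 \ell_0(x)&=2G\bigl(\sqrt{\|x\|^2+\rho^2}-2r\bigr),\\
 \ell_j(x)&=G\bigl(\tfrac12\sqrt{\|P_jx\|^2+\rho^2}-\ip{u_j}x\bigr)-3j\gamma
 \qquad(1\le j\le q),\\
 \Phi_t(x)&=\Ex_U\max_{0\le j\le t}\{\ell_j(x)+\gamma U_j\},\qquad\Phi=\Phi_q .
\end{align*}
Put $\bar x=a\sum_ju_j$, so that $\|\bar x\|=r$. A point $x$ is
\emph{$t$-blind} if
\begin{equation}\label{eq:blind}
 \ip{u_t}x\le\tfrac12\|P_tx\|
 \qquad\text{and}\qquad
 \|P_jx\|\le\frac{\rho\|x\|}{3R}\quad\text{for all }j>t .
\end{equation}

\begin{lemma}[The chain]\label{lem:chain}\leavevmode
\begin{enumerate}
\item Each $\ell_j$ is convex, with $\|\nabla\ell_j\|\le2G$ and
$\nabla^2\ell_j\preceq(2G^2/\gamma)I$. For unit $v$,
$\sum_j\ip{\nabla\ell_j}v^2\le7G^2$. The function $\Phi$ is convex, with
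$\|\nabla\Phi\|\le2G$ and $\nabla^2\Phi\preceq(30G^2/\gamma)I$.
\item $\Phi(\bar x)\le-\eps/2$, and $\Phi(x)<0$ implies $\|x\|\le R$.
\item If $\|x\|>R$, then $\ell_0(x)\ge G\|x\|$, and
$\ell_0(x)\ge\ell_j(x)+2\gamma+G\|x\|/4$ for $j\ge1$.
\item If $x$ is $t$-blind, then $\ell_t(x)\ge\gamma-\eps/8$. If also
$\|x\|\le R$, then $\ell_j(x)\le\ell_t(x)-2\gamma$ for $j>t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\sqrt{\|\cdot\|^2+\rho^2}$ is convex, $1$-Lipschitz and
$(1/\rho)$-smooth. For $j\ge1$ the gradients $\nabla\ell_j$ lie in the orthogonal
spaces $V_j$ and have norm at most $3G/2$. Part~1 follows from
Lemma~\ref{lem:max} and the chain rule.

We have $\max_j\ell_j\le\Phi\le\max_j\ell_j+\gamma$. Part~2 follows from
$\ell_j(\bar x)\le-\eps/2-5\gamma/2$ for $j\ge1$, from
$\ell_0(\bar x)\le2\gamma-2\eps$, and from $\ell_0(x)\ge2G(\|x\|-2r)$.

For $\|x\|>R$ we have $\ell_0(x)\ge\frac74G\|x\|$ and
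$\ell_j(x)\le\frac32G\|x\|-5\gamma/2$. This gives Part~3.

For a $t$-blind point, $\ell_t(x)\ge-3t\gamma\ge\gamma-4q\gamma=\gamma-\eps/8$.
If $\|x\|\le R$ and $j>t$, then $\|P_jx\|\le\rho/3$, so
$\ell_j(x)\le\gamma-3j\gamma\le-3t\gamma-2\gamma$.
\end{proof}

To turn off the noise near the minimizer we use
$\psi(s)=\Ex_U(s+3\eps/8-\eps U/8)_+$. This function is convex, nonnegative and
$C^\infty$. It vanishes for $s\le-3\eps/8$, and $\psi'(s)=1$ for $s\ge-\eps/4$.
Moreover,
\begin{equation}\label{eq:psi}
 0\le\psi'\le1,\qquad0\le\psi''\le\frac{16}\eps,\qquad
 (\psi')^2\le\frac{32}\eps\psi,\qquad\psi(s)\ge s+\frac\eps4 .
\end{equation}

\subsection{A simulated run}

Each of the at most $mKN$ samples is generated by its own array of independent
vectors $\zeta_{j,i}\sim\mathcal N(0,I_D/D)$, where $1\le j\le q$ and
$1\le i\le E$. Write $Z_{j,i}=O_j\zeta_{j,i}$. The array is \emph{regular} if
every matrix $(\zeta_{j,1},\dots,\zeta_{j,E})$ has operator norm at most $2$ and
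$\sigma a|\ip{\zeta_{j,i}}{\omega_j}|\le\beta$ for all $j,i$.

Let $\mathcal K_t=(O_1,\dots,O_t,\omega_1,\dots,\omega_{t-1})$. Consider a query
$x$ in round $t$ that is the $i$-th evaluation of its sample \emph{in this
round}. A \emph{simulated oracle} first creates the observation
\begin{equation}\label{eq:obs}
 Y_i=\zeta_{t,i}+b(x,\mathcal K_t,\omega_t),\qquad K\|b\|^2\le\tfrac1{10}.
\end{equation}
Its reply is a measurable function of $x$, $\mathcal K_t$, $\ip{u_t}x$, the
vectors $\zeta_{j,\cdot}$ with $j<t$, and the observations $Y_1,\dots,Y_i$ of
this sample. The vectors $Z_{t,i'}$ with $i'\ge i$ and $Z_{j,\cdot}$ with $j>t$
are \emph{unseen} at this query.

\begin{lemma}[The good event]\label{lem:sim}
Let $x^*$ be a point determined by the frame. Take $D$ large enough in terms of
$m,K,N,E$, and then $d$ large enough in terms of these and $D$. For every
algorithm and simulated oracle, the following hold together with probability at
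least $1/2$.
\begin{enumerate}
\item Every query of round $t$ is $t$-blind, and the output is $q$-blind.
\item All arrays are regular.
\item At every query $x$, each unseen vector $Z$ satisfies
$\sigma|\ip Zy|\le\beta\|y\|/R$ for $y=x$ and for $y=x-x^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Treat the output as the first query of an extra round $q$. The number of
conditions depends only on $m,K,N,E$. It is therefore enough to make each failure
probability small, uniformly over algorithms.

A query $x$ of round $t$ is determined by the seed, the arrays, the $\omega_j$,
and $O_1,\dots,O_t$. Given these, $V_j$ for $j>t$ is a uniform $D$-dimensional
subspace of a space of dimension $d-tD$. Thus the conditional mean of
$\|P_jx\|^2$ is at most $D\|x\|^2/(d-qD)$. By Markov's inequality, the second
condition in \eqref{eq:blind} fails with probability tending to zero as
$d\to\infty$.

For the first condition, fix a worker and a round $t$. Condition on the seed, on
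$\mathcal K_t$, and on the vectors $\zeta_{j,\cdot}$ with $j<t$ of all samples.
This fixes all earlier rounds. It leaves $\omega_t$ and all $\zeta_{t,i}$
independent, with their original laws. Each query of the worker consumes one
vector $\zeta_{t,i}$ that has not been used before. Its reply is computable from
the observations \eqref{eq:obs} made so far and from $\ip{\omega_t}{O_t^\top x}$.
Lemma~\ref{lem:weak}, applied to the points $O_t^\top x$, bounds the failure
probability by $5^{K/4}e^{-D/200}$.

As $D\to\infty$, the Gram matrix of $\zeta_{j,1},\dots,\zeta_{j,E}$ tends to the
identity and $\ip{\zeta_{j,i}}{\omega_j}$ tends to zero, both in probability. This
handles Part~2. An unseen vector still has its original Gaussian law given the
frame and the query. By Chebyshev's inequality, each condition of Part~3 fails
with probability at most $\sigma^2R^2/(\beta^2D)$. All the ratios $\rho/R$,
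$\sigma a/\beta$ and $\sigma R/\beta$ depend only on $K,N,E$.
\end{proof}

\subsection{Round-dependent samples}\label{app:rd}

\paragraph{The instance.}
Here $E=1$. Put $\mu=\eps/(4r^2)$ and $\Psi(x)=\Phi(x)+\frac\mu2\|x\|^2$. Let $x^*$
be the minimizer of $\Psi$. By Lemma~\ref{lem:chain},
\begin{equation}\label{eq:xstar}
 \Phi(x^*)\le\Psi(\bar x)\le-3\eps/8,\qquad\|x^*\|\le R .
\end{equation}
The orthogonal map that fixes all $u_j$ and negates their orthogonal complement
preserves $\Psi$. Hence $x^*=\sum_ja_ju_j$. The pairs $(V_j,u_j)_j$ of any two
frames are related by an orthogonal map, so the numbers $a_j$ do not depend on
the frame.

A sample of round $t$ is $w=Z_{t,1}\mathbf 1\{\|Z_{t,1}\|\le2\}$. Its law is
rotation invariant in $V_t$, and $\Ex\ip wv^2\le\|v\|^2/D$. Define
\begin{gather*}
 h_w(x)=\psi\bigl(\Phi(x)+\sigma\ip w{x-x^*}\bigr),\qquad\bar h_t=\Ex_wh_w,\\
 F=\Psi-\Psi(x^*)+\psi\circ\Phi,\qquad f_{t,w}=F+h_w-\bar h_t .
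\end{gather*}
The mean of $f_{t,w}$ is $F$ in every round. The point to check is that
subtracting $\bar h_t$ preserves convexity.

\begin{lemma}[Admissibility]\label{lem:adm-rd}
For $D$ large enough in terms of $K,N$, every $f_{t,w}$ is convex, nonnegative,
zero at $x^*$, and $C(G^2/\gamma+\sigma^2/\eps)$-smooth. The function $F$ is
$(CG^2/\gamma)$-smooth.
\end{lemma}

\begin{proof}
Write $s=\sigma\ip w{x-x^*}$ and $\Phi=\Phi(x)$. For a unit vector $v$,
\begin{align*}
 v^\top\nabla^2(\bar h_t-\psi\circ\Phi)v
 ={}&\Ex[\psi'(\Phi+s)-\psi'(\Phi)]\;v^\top\nabla^2\Phi\,v
   +\Ex[\psi''(\Phi+s)-\psi''(\Phi)]\ip{\nabla\Phi}v^2\\
  &+\Ex\bigl[\psi''(\Phi+s)
    \bigl(2\sigma\ip wv\ip{\nabla\Phi}v+\sigma^2\ip wv^2\bigr)\bigr].
\end{align*}
The last term is at most $\frac{16}\eps(4G\sigma D^{-1/2}+\sigma^2D^{-1})$ in
absolute value. For the first two terms, note that
$\Ex s^2\le\sigma^2(\|x\|+R)^2/D$. If $\|x\|\le R$, they are $O(D^{-1/2})$ because
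$\psi'$ and $\psi''$ are Lipschitz. If $\|x\|>R$, then $\Phi\ge G\|x\|$. Both
differences then vanish unless $|s|>G\|x\|$, which has probability at most
$400K/D$.

Thus the Hessian of $\bar h_t-\psi\circ\Phi$ tends to zero as $D\to\infty$,
uniformly in $x$, $d$ and the frame. Take $D$ so large that its norm is at most
$\mu$. Since $\eps$ and $R$ only rescale values and arguments, this $D$ depends
only on $K,N$. In
\[
 f_{t,w}=\bigl(\Psi-\Psi(x^*)\bigr)+h_w+\bigl(\psi\circ\Phi-\bar h_t\bigr),
\]
the first term is $\mu$-strongly convex and the second is convex. So $f_{t,w}$ is
convex. By \eqref{eq:xstar}, all three terms have zero value and zero gradient at
$x^*$. The smoothness bounds follow from \eqref{eq:psi}, Lemma~\ref{lem:chain},
$\|w\|\le2$ and $\mu\le G^2/\eps\le G^2/\gamma$.
\end{proof}

\begin{theorem}[Lower bound with round-dependent samples]\label{thm:low-rd}
For $d\ge d_0(m,K,N)$, we have
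$\MM_d^{\rm rd}(1)\ge cR^2\min\{L/N^2,\,H/(KN)\}$.
\end{theorem}

\begin{proof}
Let $\eps$ be a small universal multiple of $R^2\min\{L/N^2,H/(KN)\}$. By
\eqref{eq:scales}, Lemma~\ref{lem:adm-rd} and $L\le H$, the instance satisfies
Assumption~\ref{as:rd}.

\emph{Step 1: the simulated oracle.}
For a query $x$ in round $t$, define
\[
 \kappa=\Ex_w\psi'\bigl(\Phi_t(x)+\sigma\ip w{x-a_tu_t}\bigr),\qquad
 p=\Ex_w\bigl[\psi'\bigl(\Phi_t(x)+\sigma\ip w{x-a_tu_t}\bigr)w\bigr],
\]
and let the reply be
\begin{equation}\label{eq:simreply}
 \mu x+(3-\kappa)\nabla\Phi_t(x)-\sigma p+\sigma Z_{t,1}.
\end{equation}
We have $\nabla\Phi_t=\sum_{j\le t}\pi_j\nabla\ell_j$ for a probability vector
$\pi$. Both $\pi$ and $\Phi_t(x)$ are functions of
$(x,\mathcal K_t,\ip{u_t}x)$. So is $\kappa$, since by rotation invariance it
depends only on $\Phi_t(x)$ and $\|P_tx-a_tu_t\|$. Hence \eqref{eq:simreply} is a
function of this triple plus $\sigma O_t(\zeta_{t,1}+b)$, where
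\[
 b=-\frac{(3-\kappa)\pi_tG}\sigma\,\omega_t-O_t^\top p .
\]
Here $p\in V_t$ and $\|p\|\le\sup_{\|v\|=1}\Ex|\ip wv|\le D^{-1/2}$. For
$D\ge10^4K$ we get $K\|b\|^2\le0.31^2<1/10$. Thus \eqref{eq:simreply} is a
simulated oracle.

\emph{Step 2: coupling.}
Work on the event of Lemma~\ref{lem:sim}, and consider a query $x$ of round $t$ of
the simulated run. By Lemma~\ref{lem:chain}, Parts~3 and~4, no piece $j>t$ can
attain the maximum at $x$. So $\Phi$ and $\Phi_t$ have the same value and gradient
there. By regularity, $w=Z_{t,1}$. Let $s=\sigma\ip w{x-x^*}$. If $\|x\|\le R$, then
$|s|\le2\beta\le\gamma$ and $\Phi(x)\ge\gamma-\eps/8$. Otherwise
$|s|\le2\beta\|x\|/R\le G\|x\|\le\Phi(x)$. In both cases
$\psi'(\Phi(x))=\psi'(\Phi(x)+s)=1$. Since $P_tx^*=a_tu_t$, we also have
$\nabla\bar h_t(x)=\kappa\nabla\Phi(x)+\sigma p$. Therefore $\nabla f_{t,w}(x)$
equals \eqref{eq:simreply}. By induction over the queries, the true and simulated
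runs coincide.

\emph{Step 3: the risk.}
On this event the output is $q$-blind. Then
$F(\widehat x)\ge\psi(\Phi(\widehat x))\ge\eps/8$ by \eqref{eq:psi}. Hence
$\Ex F(\widehat x)\ge\eps/16$.
\end{proof}

\subsection{Identically distributed samples}\label{app:iid}

\paragraph{The instance.}
Now $E$ is arbitrary and $x^*=\bar x$. A sample is $\xi=(w_{j,i})$, where
$w_{j,i}=Z_{j,i}$ if the array is regular, and all $w_{j,i}$ are zero otherwise.
Regularity is invariant under negating the array, so $\Ex w_{j,i}=0$. Define the
\emph{links}
\[
 \ell_{j,i}(x)=\ell_j(x)+\gamma U_j+\sigma\ip{w_{j,i}}x-3i\beta+\beta U_{j,i},
\]
and put
\begin{equation}\label{eq:iidloss}
 \Phi_\xi(x)=\Ex_U\max\Bigl\{\ell_0(x)+\gamma U_0,\ \max_{j,i}\ell_{j,i}(x)\Bigr\},
 \qquad f_\xi=\psi\circ\Phi_\xi .
\end{equation}

\begin{lemma}[Admissibility]\label{lem:adm-iid}
Every $f_\xi$ is convex, nonnegative, zero at $\bar x$, and
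$(C\sigma^2/\beta)$-smooth. It satisfies $\|\nabla f_\xi\|\le3\sigma$ and
$\|\nabla f_\xi\|^2\le C(\sigma^2/\eps)f_\xi$. If $D\ge KE^2$, then $F=\Ex f_\xi$ is
$(CG^2/\gamma)$-smooth.
\end{lemma}

\begin{proof}
Convexity holds because $\Phi_\xi$ is convex and $\psi$ is convex and
nondecreasing. By regularity, $\sigma\ip{w_{j,i}}{\bar x}\le\beta$. Hence
$\Phi_\xi(\bar x)\le\Phi(\bar x)\le-\eps/2$ and $f_\xi(\bar x)=0$. The gradient of
$\Phi_\xi$ is a convex combination of vectors of norm at most
$2G+2\sigma\le3\sigma$. With \eqref{eq:psi} this gives both gradient bounds.

View $\Phi_\xi$ as a convex function of the variables $y_j=\ell_j(x)$ and
$z_{j,i}=\sigma\ip{w_{j,i}}x$. Condition on the $U_{j,i}$, and then on the $U_j$.
Lemma~\ref{lem:max} bounds the two diagonal blocks of its Hessian by $4/\gamma$ and
$4/\beta$. A positive semidefinite matrix with two diagonal blocks is at most twice
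its block diagonal part. For a unit vector $v$, put
$S=\sum_{j,i}\ip{w_{j,i}}v^2$. By Lemma~\ref{lem:chain},
\[
 v^\top\nabla^2\Phi_\xi\,v\le\frac{58G^2}\gamma+\frac{8\sigma^2S}\beta,\qquad
 \ip{\nabla\Phi_\xi}v^2\le8G^2+2\sigma^2S .
\]
Since $\beta\le\gamma\le\eps$, we obtain
$v^\top\nabla^2f_\xi\,v\le C(G^2/\gamma+\sigma^2S/\beta)$. Regularity gives
$S\le4\sum_j\|P_jv\|^2\le4$. On the other hand $\Ex S\le E/D$, and
$\sigma^2E/(\beta D)=400KE^2G^2/(\gamma D)$. These prove the two smoothness bounds.
\end{proof}

\begin{theorem}[Lower bound with $E$ epochs]\label{thm:low-iid}
For $d\ge d_0(m,K,N,E)$,
\[
 \MM_d^{\rm iid}(E)\ge c\,\frac{\tau_ER^2}{N^2},\qquad
 \MM_d^\nu(E)\ge c\,\mathsf e_\nu(E).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the simulated oracle.}
Consider the $i$-th evaluation of a sample in round $t$. The reply is the gradient
of $\Phi_\xi$ after two changes. Every $w_{j,i'}$ is replaced by $Z_{j,i'}$, and we
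delete the links with $j>t$ and the links $(t,i')$ with $i'>i$. The remaining links
of piece $t$ involve $\omega_t$ and $\zeta_{t,i'}$ only through
$Y_{i'}=\zeta_{t,i'}-(G/\sigma)\omega_t$. This is a simulated oracle with
$K\|b\|^2=1/100$.

\emph{Step 2: coupling.}
On the event of Lemma~\ref{lem:sim} we have $w_{j,i'}=Z_{j,i'}$. The link $(t,i)$ and
all deleted links carry unseen vectors. Suppose first that $\|x\|\le R$, so that
their noise terms lie in $[-\beta,\beta]$. For $i'>i$,
\[
 \ell_{t,i'}(x)\le\ell_t(x)+\gamma U_t-(3i+1)\beta\le\ell_{t,i}(x).
\]
For $j>t$, Lemma~\ref{lem:chain} and $(3E+1)\beta\le\gamma$ give
\[
 \ell_{j,i'}(x)\le\ell_j(x)+\gamma\le\ell_t(x)-\gamma\le\ell_{t,i}(x).
\]
Also $\Phi_\xi(x)\ge\ell_t(x)-\gamma\ge-\eps/8$. Now suppose that $\|x\|>R$. Each
deleted link is then at most $\ell_j(x)+\gamma+\beta\|x\|/R\le\ell_0(x)$, and
$\Phi_\xi(x)\ge0$.

Ties have probability zero in the smoothing variables. In both cases the deleted
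links therefore contribute nothing to the gradient, and $\psi'(\Phi_\xi(x))=1$. The
two replies agree, and by induction so do the two runs.

\emph{Step 3: the risk.}
Keep only the link $(q,1)$ in \eqref{eq:iidloss}, and use \eqref{eq:psi} and
$\Ex w_{q,1}=0$. This gives $F(x)\ge\ell_q(x)-3\beta+\eps/4$, which is at least
$\eps/8$ at a $q$-blind point. Hence $\Ex F(\widehat x)\ge\eps/16$.

\emph{Step 4: the scale.}
By \eqref{eq:scales} and Lemma~\ref{lem:adm-iid}, Assumption~\ref{as:iid} holds if
\[
 \eps=cR^2\min\Bigl\{\frac L{N^2},\frac W{KN},\frac H{EKN^2}\Bigr\}
 =c\,\frac{\tau_ER^2}{N^2}.
\]
The same lemma gives
\[
 \|\nabla f_\xi(x)-\nabla f_\xi(y)\|
 \le C\sigma\min\Bigl\{1,\frac\sigma\beta\|x-y\|\Bigr\}
 \le C\sigma\Bigl(\frac\sigma\beta\Bigr)^\nu\|x-y\|^\nu .
\]
Here $\sigma\asymp\eps\sqrt{KN}/R$ and $\sigma/\beta\asymp E\sqrt K\,N^{3/2}/R$. So
Assumption~\ref{as:hol} holds for $\eps=c\,\mathsf e_\nu(E)$.
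\end{proof}

\section{Upper bounds with sample reuse}\label{app:upper}

Let $\mathcal C=\{x:\|x\|\le R\}$, and let $\Pi$ be the projection onto
$\mathcal C$.

\subsection{Two calls per sample}

Let $\varphi_\xi\ge0$ be convex with $\varphi_\xi(x^*)=0$. A \emph{call} at
$z\in\mathcal C$ returns a vector $g_\xi(z)$ such that, for all $y\in\R^d$,
\begin{equation}\label{eq:inexact}
 -\delta\le B_\xi(y,z):=\varphi_\xi(y)-\varphi_\xi(z)-\ip{g_\xi(z)}{y-z}
 \le\frac\Lambda2\|y-z\|^2+\delta .
\end{equation}
All maps are measurable. The law of $\xi$ may depend on the round, provided that
$Q=\Ex\varphi_\xi$ and $\bar g=\Ex g_\xi$ do not.

\begin{algorithm}[h]
\caption{Accelerated variance reduction with two calls per sample}\label{alg}
\begin{algorithmic}[1]
\Require $\Lambda,R>0$ and integers $m,n,N\ge1$.
\State $T\gets\lfloor(N-1)/2\rfloor$,
 $\eta\gets\frac1{6\Lambda}\min\{1,\frac m{T+7}\}$, $v_0\gets0$
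\State In the first round, one worker makes $n$ steps of projected SGD from $0$
 with step $1/(2\Lambda)$. Let $x_0$ be the mean of its $n$ query points.
\For{$t=1,\dots,T$}\Comment{two rounds}
 \State $\alpha_t\gets4/(t+7)$ and $w_0\gets v_{t-1}$; write
  $z_k=(1-\alpha_t)x_{t-1}+\alpha_tw_k$
 \State The workers average $g_\xi(x_{t-1})$ over $mn$ new samples to get
  $\widehat g$
 \For{$k=0,\dots,n-1$}\Comment{one worker, next round}
  \State Draw a new $\xi_k$ and set
   $d_k\gets\widehat g+g_{\xi_k}(z_k)-g_{\xi_k}(x_{t-1})$
  \State $w_{k+1}\gets\Pi(w_k-\eta d_k/\alpha_t)$
 \EndFor
 \State $v_t\gets w_n$, $x_t\gets\frac1n\sum_{k=1}^nz_k$
\EndFor
\State\Return $x_T$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:two}
Algorithm~\ref{alg} uses at most $N$ rounds, $2n$ calls per worker and round, and
two calls per sample. Its output satisfies
\[
 \Ex Q(x_T)\le C\Bigl(\frac{\Lambda R^2}{nN^2}+\frac{\Lambda R^2}{mnN}+N\delta\Bigr).
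\]
\end{proposition}

\begin{proof}
\emph{Consequences of the oracle condition.}
All calls are at points of $\mathcal C$. For $z,z'\in\mathcal C$ let
$\Delta=g_\xi(z')-g_\xi(z)$. Then
\begin{equation}\label{eq:coco}
 \|g_\xi(z)\|^2\le2\Lambda(\varphi_\xi(z)+\delta),\qquad
 \|\Delta\|^2\le2\Lambda(B_\xi(z',z)+2\delta).
\end{equation}
For the first inequality, use \eqref{eq:inexact} and $\varphi_\xi(y)\ge0$ at
$y=z-g_\xi(z)/\Lambda$. For the second, put $y=z'-\Delta/\Lambda$ in the identity
$B_\xi(y,z)=B_\xi(z',z)+\ip\Delta{y-z'}+B_\xi(y,z')$. Adding the second inequality
to its version with $z,z'$ exchanged gives
$\ip\Delta{z'-z}\ge\|\Delta\|^2/\Lambda-4\delta$. Hence
\begin{equation}\label{eq:nonexp}
 \|z'-z-\eta\Delta\|^2\le\|z'-z\|^2+8\eta\delta .
\end{equation}

\emph{The first round.}
By \eqref{eq:inexact} and \eqref{eq:coco}, an SGD step at $z$ reduces the expected
squared distance to $x^*$ by at least $(Q(z)-3\delta)/(2\Lambda)$. Summing and using
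convexity gives $\Ex Q(x_0)\le2\Lambda R^2/n+3\delta$.

\emph{One inner step.}
Condition on the history before iteration $t$. Write $x=x_{t-1}$,
$\alpha=\alpha_t\le1/2$, $u=(1-\alpha)x+\alpha x^*$ and
$e=\widehat g-\bar g(x)$. Put
\[
 \Gamma_k=\frac{\|z_k-u\|^2-\|z_{k+1}-u\|^2}{2\eta}.
\]
The point $z_{k+1}$ is the projection of $z_k-\eta d_k$ onto
$(1-\alpha)x+\alpha\mathcal C$, which contains $u$. Thus
$\ip{d_k}{z_{k+1}-u}\le\Gamma_k-\|z_{k+1}-z_k\|^2/(2\eta)$. Combine this with the
mean of the upper bound in \eqref{eq:inexact}, Young's inequality, and
$\eta\le1/(2\Lambda)$:
\[
 Q(z_{k+1})\le Q(z_k)+\ip{d_k}{u-z_k}+\Gamma_k+\eta\|d_k-\bar g(z_k)\|^2+\delta .
\]
Let $A_k=\Ex_\xi B_\xi(x,z_k)+2\delta\ge0$. Over $\xi_k$, the vector
$d_k-\bar g(z_k)$ has mean $e$. By \eqref{eq:coco}, its second moment is at most
$\|e\|^2+2\Lambda A_k$. Also, by \eqref{eq:inexact},
\[
 Q(z_k)+\ip{\bar g(z_k)}{u-z_k}\le(1-\alpha)(Q(x)-A_k)+2\delta .
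\]
Since $2\eta\Lambda\le1-\alpha$, the terms with $A_k$ can be dropped. We get
\begin{equation}\label{eq:step}
 \Ex Q(z_{k+1})\le(1-\alpha)Q(x)+\Ex\Gamma_k+\Ex\ip e{u-z_k}
 +\eta\Ex\|e\|^2+3\delta .
\end{equation}

\emph{The anchor error.}
We use a stability comparison, as in \cite{hardt}. Let $z'_k$ be the inner
trajectory with the same $\xi_k$ and with $\bar g(x)$ in place of $\widehat g$. It
is independent of $e$, and $\Ex e=0$. By \eqref{eq:nonexp},
\[
 \|z_{k+1}-z'_{k+1}\|\le\sqrt{\|z_k-z'_k\|^2+8\eta\delta}+\eta\|e\| .
\]
Induction gives $\|z_k-z'_k\|\le k\eta\|e\|+\sqrt{8k\eta\delta}$. Therefore
\[
 \Ex\ip e{u-z_k}=\Ex\ip e{z'_k-z_k}\le2n\eta\,\Ex\|e\|^2+2\delta .
\]
By \eqref{eq:coco}, $\Ex\|e\|^2\le2\Lambda(Q(x)+\delta)/(mn)$. The choice of $\eta$
then gives $3n\eta\,\Ex\|e\|^2\le\alpha Q(x)/4+\delta$.

\emph{Summation.}
Average \eqref{eq:step} over $k$, use $z_k-u=\alpha(w_k-x^*)$, and take full
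expectations:
\[
 \Ex Q(x_t)\le\Bigl(1-\frac{3\alpha_t}4\Bigr)\Ex Q(x_{t-1})
 +\frac{\alpha_t^2}{2n\eta}\Ex\bigl[\|v_{t-1}-x^*\|^2-\|v_t-x^*\|^2\bigr]+6\delta .
\]
Put $\alpha_0=4/7$. Since $(t+4)(t+7)\le(t+6)^2$, we have
$(1-3\alpha_t/4)\alpha_t^{-2}\le\alpha_{t-1}^{-2}$. Dividing by $\alpha_t^2$ and
summing yields
\[
 \Ex Q(x_T)\le\alpha_T^2\Bigl(\frac{\Ex Q(x_0)}{\alpha_0^2}
 +\frac{R^2}{2n\eta}\Bigr)+6T\delta .
\]
It remains to use $\alpha_T\le8/N$ and $1/\eta\le6\Lambda(1+7N/m)$.
\end{proof}

\subsection{The local solver}

Let $f$ be convex and differentiable, and suppose that for all $y,y'$
\begin{equation}\label{eq:approx}
 f(y')\le f(y)+\ip{\nabla f(y)}{y'-y}+\frac M2\|y'-y\|^2+\delta_0 .
\end{equation}
For $0<\theta\le1/2$, put $\lambda=2M\theta^2$ and
$\varphi(z)=\min_u\{f(u)+\frac\lambda2\|u-z\|^2\}$. The next lemma is an estimate
sequence argument, as in \cite{universal}.

\begin{lemma}[One call to an envelope]\label{lem:local}
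With $k$ queries to $\nabla f$ one can compute a vector $g(z)$ that satisfies
\eqref{eq:inexact} for $\varphi$, with $\Lambda=2\lambda$ and any
\[
 \delta\ge(1-\theta)^{k-1}\frac{\|\nabla f(z)\|^2}{2\lambda}+\frac{\delta_0}\theta .
\]
\end{lemma}

\begin{proof}
Start from $p_1=y_1=z$ and $g_1=\nabla f(z)$, and write $v_i=z-g_i/\lambda$. For
$i\ge2$ set
\[
 y_i=(1-\theta)p_{i-1}+\theta v_{i-1},\quad
 g_i=(1-\theta)g_{i-1}+\theta\nabla f(y_i),\quad
 p_i=(1-\theta)p_{i-1}+\theta v_i .
\]
The output is $g_k$. Let $h=f+\frac\lambda2\|\cdot-z\|^2$, and let $h_i$ be the same
function with $f$ replaced by its tangent at $y_i$. Put $\bar h_1=h_1$ and
$\bar h_i=(1-\theta)\bar h_{i-1}+\theta h_i$. Then $\bar h_i$ is the sum of
$\frac\lambda2\|\cdot-z\|^2$ and an affine minorant of $f$ with slope $g_i$. Its
minimizer is $v_i$. By \eqref{eq:approx} and convexity,
\begin{align*}
 h(p_i)&\le(1-\theta)h(p_{i-1})+\theta h_i(v_i)
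  +\tfrac{M\theta^2}2\|v_i-v_{i-1}\|^2+\delta_0,\\
 \bar h_i(v_i)&=(1-\theta)\bar h_{i-1}(v_{i-1})+\theta h_i(v_i)
  +\tfrac{(1-\theta)\lambda}2\|v_i-v_{i-1}\|^2 .
\end{align*}
So the gap $\Delta_i=h(p_i)-\bar h_i(v_i)$ satisfies
$\Delta_i\le(1-\theta)\Delta_{i-1}+\delta_0$. Since
$\Delta_1=\|\nabla f(z)\|^2/(2\lambda)$, we get $\Delta_k\le\delta$. Replacing $f$ by
the affine minorant in the definition of $\varphi$ gives
\[
 \varphi(y)\ge\bar h_k(v_k)+\ip{g_k}{y-z}\ge\varphi(z)+\ip{g_k}{y-z}-\delta .
\]
Thus $y\mapsto B(y,z)+\delta$ is nonnegative and equals $\delta$ at $z$. It is
$\lambda$-smooth because $\varphi$ is a Moreau envelope. Its gradient at $z$
therefore has norm at most $\sqrt{2\lambda\delta}$, and its value at $y$ is at most
$2\delta+\lambda\|y-z\|^2$. This is the upper bound in \eqref{eq:inexact}.
\end{proof}

\subsection{The full bound}

We treat Assumption~\ref{as:iid} as the case $\nu=1$ of \eqref{eq:epsnu}, where
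$\mathsf e_1(E)=HR^2/(EKN^2)$.

\begin{theorem}[Upper bound with $E$ epochs]\label{thm:up}
Let $m\ge N$ and $2\le E\le K$. Suppose that Assumption~\ref{as:iid} holds and
$E\le2\sqrt{H/W}$, or that Assumption~\ref{as:hol} holds and
$E\le2N^{(1-\nu)/(1+3\nu)}$. Then some algorithm with $E$ epochs has risk at most
$CJ^2\mathsf e_\nu(E)$.
\end{theorem}

\begin{proof}
Put $\eps=\mathsf e_\nu(E)$, $\vartheta=\frac{1-\nu}{1+\nu}$ and
$M(s)=H^{2/(1+\nu)}s^{-\vartheta}$. The weighted arithmetic--geometric mean
inequality gives $\frac H{1+\nu}y^{1+\nu}\le\frac{M(s)}2y^2+s$ for $y\ge0$. So every
loss satisfies \eqref{eq:approx} with constants $(M(s),s)$ for each $s>0$. As in
\eqref{eq:coco},
\begin{equation}\label{eq:self}
 \|\nabla f_\xi\|^2\le2M(s)(f_\xi+s).
\end{equation}
Take $\delta_0=\eps/(NE)$ and $M=M(\delta_0)$. Substituting \eqref{eq:epsnu} shows
that
\begin{equation}\label{eq:balance}
 MR^2=EKN^2\eps .
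\end{equation}

\emph{Case $E<40J$.}
Apply Proposition~\ref{prop:two} to the losses themselves, with $\Lambda=M$,
$\delta=\delta_0$ and $n=\lfloor K/2\rfloor$. By \eqref{eq:balance} and $m\ge N$, the
risk is at most $CE\eps\le CJ\eps$.

\emph{Case $E\ge40J$.}
Implement each call by Lemma~\ref{lem:local}, with $\theta=20J/E$ and
$k=\lfloor E/2\rfloor$. Take $n=\lfloor K/E\rfloor\ge K/(2E)$. This respects both
query budgets. On $\mathcal C$ we have $f_\xi\le2MR^2+\delta_0$, and
$\delta_0\le MR^2$. So \eqref{eq:self} gives $\|\nabla f_\xi\|^2\le8M^2R^2$. Since
$\theta(k-1)\ge5J$, we may take
\[
 \delta=\frac{2e^{-5J}MR^2}{\theta^2}+\frac{\delta_0}\theta\le\frac{3\eps}N ,
\]
where we used \eqref{eq:balance} and $1/\theta\le E\le K$. With
$\Lambda=4M\theta^2$, Proposition~\ref{prop:two} gives $\Ex Q(x_T)\le CJ^2\eps$.

To return to $F$, note that convexity gives
$\varphi_\xi\ge f_\xi-\|\nabla f_\xi\|^2/(2\lambda)$, and that
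$\lambda\ge800M/E^2$. Under Assumption~\ref{as:iid}, $M=H$ and the restriction on
$E$ gives $\lambda\ge2W$. Hence $F\le2Q$. Under Assumption~\ref{as:hol}, the
restriction on $E$ gives
\[
 \frac M{E^2}=M(\eps)\frac{(NE)^\vartheta}{E^2}\ge\frac{M(\eps)}4 .
\]
So $\lambda\ge2M(\eps)$, and \eqref{eq:self} with $s=\eps$ gives $F\le2Q+\eps$.
\end{proof}

\section{Proofs of the main results}\label{app:main}

Throughout, we use that $\min\{L,A+B\}\le2\max\{A,\min\{L,B\}\}$ for $A,B\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:rd}]
For $E=1$, Theorem~\ref{thm:low-rd} and Proposition~\ref{prop:known}, Part~2 with
$W=H$, give the lower bound
\[
 cR^2\min\Bigl\{L,\ \min\Bigl\{\frac L{N^2},\frac H{KN}\Bigr\}+\frac H{mKN}\Bigr\}
 \ge c\,\mathsf r_1 .
\]
The upper bound is Part~1 of that proposition.

Let $E\ge2$. If $L\le H/K$, then $\mathsf r_1\le\mathsf r_2$ and the fresh algorithm
suffices. Otherwise $K\ge2$. Apply Proposition~\ref{prop:two} with
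$g_\xi=\nabla f_\xi$, $\Lambda=H$, $\delta=0$ and $n=\lfloor K/2\rfloor$. Here $Q=F$
and $\bar g=\nabla F$ in every round. The better of this algorithm and the output
$0$, whose risk is at most $LR^2/2$, attains $C\mathsf r_2$. The lower bound is
Proposition~\ref{prop:known}, Part~3, because i.i.d.\ samples satisfy
Assumption~\ref{as:rd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid} and Corollary~\ref{cor:iid}]
The lower bound combines Theorem~\ref{thm:low-iid} with
Proposition~\ref{prop:known}, Part~2. If $\tau_E=\min\{L,NW/K\}$, then Part~1 of
that proposition gives the upper bound $C\mathsf r(E)$. This covers the first case
of the theorem. If $\tau_E=H/(EK)$, the second case follows by taking the better of
Theorem~\ref{thm:up} and the output $0$. Under the hypotheses of the corollary,
$\tau_E=NW/(EK)$ and $m\ge E$, so $\mathsf r(E)\asymp WR^2/(EKN)$. The first case
applies for $E=1$ and the second for $E\ge2$.
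\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hol}]
Combine Theorems~\ref{thm:low-iid} and~\ref{thm:up}.
\end{proof}

\end{document}
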